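# A SHORT DERIVATION OF THE ASYMPTOTIC BIAS AND VARIANCE OF RUNNING REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Welsh (1996) on the asymptotic bias and variance, at an interior point, of local polynomial estimators of a smooth conditional quantile function and its derivatives. The proof covers every polynomial degree and all bandwidths with $h\to0$ and $nh\to\infty$. For nonnegative kernels it needs no uniform approximation of a random function, no convexity lemma and no preliminary rate of convergence. The variance comes from the subgradient inequality at a single lattice point, and the effect of parity on the bias comes from a reflection. The original statement needs two qualifications, and we show by examples that it is false without them. First, if the kernel takes negative values, the estimator must be assumed to exist and be consistent. Second, if the degree and the order of the derivative are both even, the higher order bias bound needs slightly more than continuity of the error density.

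*Key words and phrases:* Asymptotic linearity, derivative estimation, discretisation, local polynomial, regression quantiles, subgradient.

## 1. Introduction

Conditional quantiles describe both the location and the spread of a response as functions of a covariate. Suppose that

$$Y_i=m(X_i)+s(X_i)e_i,\qquad 1\le i\le n, \tag{1.1}$$

where $s>0$ and the errors $e_i$ are independent, have distribution function $F$ and are independent of the scalar covariates $X_i$. Fix $0<\alpha<1$ and put $\xi=F^{-1}(\alpha)$. The conditional $\alpha$-quantile function is then $Q=m+\xi s$. It can be estimated at a point $x$, along with its derivatives, by fitting a polynomial of degree $p$ with a kernel weighted version of the criterion of Koenker and Bassett (1978).

Theorem 3.1 of Welsh (1996) describes these running regression quantiles. It states that, with bandwidth $h$, the estimator of $Q^{(r)}(x)/r!$ has an explicit asymptotic variance of order $n^{-1}h^{-2r-1}$. It also states that the asymptotic bias is $O(h^{p-r+1})$ when $p-r$ is odd and $O(h^{p-r+2})$ when $p-r$ is even. The proof outlined there adapts a uniform linearity theorem of Bickel (1975), an approximate root lemma of Ruppert and Carroll (1980) and a localisation argument of Jurečková (1977). The bias is found by expansion, using the pattern of zeros in a matrix of kernel moments, as in Ruppert and Wand (1994).

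The simplest existing route to the variance that we know of is the convexity method of Pollard (1991) and Hjort and Pollard (1993); see also Knight (1998) and, for local linear fits, Fan, Hu and Truong (1994). One expands the criterion to second order at each fixed point, makes the expansion uniform on compact sets by the convexity lemma, and then compares minimisers on a sphere. This method remains in use in recent work such as Brunel (2025) and Chiang, Galvao, Wei and Wu (2026). Chaudhuri (1991) and Guerre and Sabbah (2012) use heavier tools and obtain rates for the remainder. The latter paper is the closest to ours in its treatment of bias, which it studies through the population estimating equation and the implicit function theorem. We use the same centring.

Our purpose is to show that less is needed. For the variance, we expand only the estimating function, and only at fixed points. If the estimator were far from its linear approximation, the subgradient inequality would fail at a lattice point lying roughly between the two. This argument combines the device of Minty (1962), who tests a variational inequality at nearby points, with the discretisation of Le Cam (1960); see van der Vaart (1998, Section 5.7). It is known that pointwise linearity suffices for monotone estimating functions, through the uniformity results of Brown (1985) and Ritov (1987). What we offer is a direct argument that avoids uniformity. For the bias, we reflect the error of the population fit about $x$ and observe that the result almost solves the same equation.

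The theorem cannot be proved exactly as printed, because it fails in two respects. Its conditions do not say that the kernel is nonnegative, and with a signed kernel the estimator need not exist. Also, when $p$ and $r$ are both even, continuity of the error density does not give a bias of $O(h^{p-r+2})$, although differentiability of the density at $\xi$ does. We prove the theorem with these two corrections and with no further restriction on the bandwidth. We do not consider the separate results of Welsh (1996) on M-estimators.

Section 2 sets out the procedure and the conditions. Section 3 contains the theorem, its proof and some remarks, the last of which extends the result to signed kernels when the estimator is consistent. The two counterexamples are in Section 4.

## 2. The Local Polynomial Quantile Procedure

Let $p\ge0$ be an integer and $K$ a kernel. Write $z(u)=(1,u,\ldots,u^p)^T$ and

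$$N_p=\int K(u)z(u)z(u)^Tdu,\qquad T_p=\int K(u)^2z(u)z(u)^Tdu .$$

Let $k_j$ be the $j$th coordinate vector of $R^{p+1}$ and let $H=\mathrm{diag}(1,h,\ldots,h^p)$. Besides (1.1), we assume that

(i) the $X_i$ are independent with a common density $g$ which is positive and continuously differentiable near $x$;

(ii) near $x$, $Q$ has $p+2$ continuous derivatives and $s$ has one;

(iii) $K$ is a bounded, symmetric probability density with compact support;

(iv) $N_p$ is nonsingular;

(v) $F$ has a continuous derivative $f$ near $\xi$, and $f(\xi)>0$.

Apart from the sign of $K$, these follow from Conditions (i)-(v) of Welsh (1996). The second degree $q$ appearing there is taken to be $p$, since the quantile procedure fits location and spread with polynomials of the same degree. Under (iii), $N_p$ is positive definite, so (iv) matters only in Remark 4.

For one bias bound, and only when $p$ is even, we also use

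(vi) $F(\xi+v)+F(\xi-v)-2\alpha=O(|v|^{(p+2)/(p+1)})$ as $v\to0$.

This holds if $f$ is Hölder continuous of order $1/(p+1)$ at $\xi$, and in particular if $f'(\xi)$ exists.

• **The estimator**

Put $U_i=(X_i-x)/h$, $z_i=z(U_i)$, $K_i=K(U_i)$ and $\rho_\alpha(v)=v\{\alpha-I(v<0)\}$. The running regression quantile is $\hat\beta=H^{-1}\hat b$, where $\hat b$ is any measurable minimiser of

$$L(b)=(nh)^{-1}\sum_{i=1}^nK_i\,\rho_\alpha(Y_i-z_i^Tb).$$

The minimum is attained because $L$ is nonnegative, convex and piecewise linear. A subgradient of $L$ at $b$ is

$$S(b)=(nh)^{-1}\sum_{i=1}^nK_iz_i\{I(Y_i\le z_i^Tb)-\alpha\},$$

so that

$$(\hat b-b)^TS(b)\le L(\hat b)-L(b)\le0\qquad\text{for every }b. \tag{2.1}$$

This is the only property of $\hat b$ used in proving the theorem.

• **The expected estimating function**

Put

$$\phi(v)=F(\xi+v)-\alpha,\qquad d_b(u)=\frac{z(u)^Tb-Q(x+hu)}{s(x+hu)} .$$

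By (v), $\phi(0)=0$ and $\phi$ is Lipschitz near zero. Since $Y_i\le z_i^Tb$ exactly when $e_i\le\xi+d_b(U_i)$,

$$M(b):=ES(b)=\int K(u)z(u)g(x+hu)\,\phi\{d_b(u)\}\,du. \tag{2.2}$$

The dependence on $h$ is suppressed, and bounds on functions of $u$ are uniform on the support of $K$. Finally, let

$$\nu=(nh)^{1/2},\qquad D=\frac{g(x)f(\xi)}{s(x)}N_p,\qquad W_n=\nu^{-1}\sum_{i=1}^nK_iz_i\{\alpha-I(e_i\le\xi)\}.$$

## 3. Theoretical Results

### 3.1. Theorems

As in Welsh (1996), asymptotic bias and variance refer to the centre and the variance of a linear approximation to the estimator. The assumption $nh^{2r+1}\to\infty$ made there implies our assumption $nh\to\infty$.

**Theorem 3.1.** *Assume* (i)-(v), *and let $h\to0$ and $nh\to\infty$. There are nonrandom vectors $\gamma=\gamma_h$ such that the following hold for $0\le r\le p$.*

(a) *We have*

$$(nh)^{1/2}H(\hat\beta-\gamma)=D^{-1}W_n+o_p(1). \tag{3.1}$$

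*Moreover, $(nh^{2r+1})^{1/2}(\hat\beta_{r+1}-\gamma_{r+1})$ is asymptotically normal with mean zero and variance*

$$\frac{\alpha(1-\alpha)s(x)^2}{f(\xi)^2g(x)}\;k_{r+1}^TN_p^{-1}T_pN_p^{-1}k_{r+1}, \tag{3.2}$$

*both unconditionally and, in probability, conditionally on $X_1,\ldots,X_n$.*

(b) *The bias $B_r=\gamma_{r+1}-Q^{(r)}(x)/r!$ is $O(h^{p-r+1})$.*

(c) *If $p-r$ is even, then $B_r=o(h^{p-r+1})$. If in addition $p$ is odd or* (vi) *holds, then $B_r=O(h^{p-r+2})$.*

The proof uses one lemma.

**Lemma 3.1.** *Let $\langle\cdot,\cdot\rangle$ be an inner product on $R^{p+1}$, with norm $\|\cdot\|$. Let $\hat t_n$ and $\tau_n$ be random vectors with $\tau_n=O_p(1)$, and let $G_n$ be random maps satisfying $\langle\hat t_n-t,G_n(t)\rangle\le0$ for all $t$. If*

$$R_n(t):=G_n(t)-(t-\tau_n)=o_p(1)\qquad\text{for each fixed }t,$$

*then $\hat t_n=\tau_n+o_p(1)$.*

**Proof.** Write $\hat t_n=\tau_n+\lambda_nv_n$ with $\lambda_n\ge0$ and $\|v_n\|=1$. Fix $\epsilon>0$ and a lattice $\Lambda$ which comes within $\epsilon$ of every point. Let $t_n$ be a point of $\Lambda$ nearest to $\tau_n+4\epsilon v_n$. For any $A$,

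$$\Pr\{\|R_n(t_n)\|>\epsilon\}\le\Pr(\|t_n\|>A)+\sum_{t\in\Lambda,\ \|t\|\le A}\Pr\{\|R_n(t)\|>\epsilon\}.$$

The sum has finitely many terms and $t_n=O_p(1)$, so the left side tends to zero.

Suppose that $\|R_n(t_n)\|\le\epsilon$ and $\lambda_n\ge6\epsilon$. Then

$$\|G_n(t_n)-4\epsilon v_n\|\le2\epsilon,\qquad\|(\hat t_n-t_n)-(\lambda_n-4\epsilon)v_n\|\le\epsilon .$$

Thus each of $G_n(t_n)$ and $\hat t_n-t_n$ differs from a positive multiple of $v_n$ by at most half the length of that multiple. Both are therefore nonzero and within $30^\circ$ of $v_n$, so their inner product is positive. This contradicts the hypothesis, and hence $\Pr(\lambda_n\ge6\epsilon)\to0$. ∎

**Proof of Theorem 3.1.** *The centre.* Let $b^*=Q(x)k_1$. As $(h,b)\to(0,b^*)$ we have $d_b\to0$. Hence, by (2.2), $M(b)\to0$ and

$$M'(b)=\int K(u)z(u)z(u)^T\,\frac{g(x+hu)}{s(x+hu)}\,f\{\xi+d_b(u)\}\,du\to D .$$

So there is a closed ball about $b^*$ on which, for all small $h$, the map $b\mapsto b-D^{-1}M(b)$ has Lipschitz constant at most $1/2$. This map moves $b^*$ by $o(1)$, so for small $h$ it is a contraction of the ball into itself. Its fixed point $c$ satisfies $M(c)=0$ and $|c-b^*|\le2|D^{-1}M(b^*)|\to0$. Integrating $M'$ along the segment from $c$ to $b$ gives

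$$M(b)=\{D+o(1)\}(b-c)\qquad\text{as }(h,b)\to(0,b^*). \tag{3.3}$$

Set $\gamma=H^{-1}c$. Each part of the theorem comes from one choice of $b$ in (3.3).

*Part* (a). Fix $t$ and take $b=c+t/\nu$. Then

$$\nu S(b)+W_n=\nu^{-1}\sum_{i=1}^nK_iz_i\big[I\{e_i\le\xi+d_b(U_i)\}-I(e_i\le\xi)\big].$$

The mean of this vector is $\nu M(b)$, which tends to $Dt$ by (3.3). The summands are independent, so the trace of its covariance matrix is at most

$$\int K(u)^2|z(u)|^2g(x+hu)\,|\phi\{d_b(u)\}|\,du\to0 .$$

Therefore, for each fixed $t$,

$$\nu S(c+t/\nu)=Dt-W_n+o_p(1). \tag{3.4}$$

Given the covariates, $W_n$ is a sum of independent centred vectors which are uniformly $O(1/\nu)$. Its conditional covariance is $\alpha(1-\alpha)(nh)^{-1}\sum K_i^2z_iz_i^T$. This converges in probability to $\alpha(1-\alpha)g(x)T_p$, because its mean has that limit and its entries have variance $O(\nu^{-2})$. By Lindeberg's theorem, $W_n$ is asymptotically $N\{0,\alpha(1-\alpha)g(x)T_p\}$, conditionally in probability and hence unconditionally. In particular, $W_n=O_p(1)$.

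Now apply Lemma 3.1 with $\langle v,w\rangle=v^TDw$ and

$$\hat t_n=\nu(\hat b-c),\qquad\tau_n=D^{-1}W_n,\qquad G_n(t)=\nu D^{-1}S(c+t/\nu).$$

Its hypotheses are (2.1) and (3.4), and its conclusion is (3.1). By Markov's inequality, the remainder in (3.1) is also conditionally negligible in probability. Taking component $r+1$ gives (3.2).

*Part* (b). Take $b=a$, where $a_{r+1}=h^rQ^{(r)}(x)/r!$ for $0\le r\le p$. Taylor's theorem gives $d_a=O(h^{p+1})$, so $M(a)=O(h^{p+1})$. By (3.3), $c-a=O(h^{p+1})$. This proves (b), since $(c-a)_{r+1}=h^rB_r$.

*Part* (c). Let $J=\mathrm{diag}\{1,-1,\ldots,(-1)^p\}$, so that $z(-u)=Jz(u)$, and let $\sigma=(-1)^{p+1}$. Take for $b$ the reflected vector

$$\tilde c=a+\sigma J(c-a).$$

When $p-r$ is even, $(c-\tilde c)_{r+1}=2h^rB_r$. Thus (3.3) gives $h^rB_r=O(|M(\tilde c)|)$, and it remains to bound $M(\tilde c)$. Put

$$P(u)=\frac1{s(x)}\Big\{z(u)^T(c-a)-\frac{Q^{(p+1)}(x)}{(p+1)!}(hu)^{p+1}\Big\}=O(h^{p+1}).$$

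By Taylor's theorem and $s(x+hu)=s(x)+O(h)$,

$$d_c(u)=P(u)+O(h^{p+2}),\qquad d_{\tilde c}(-u)=\sigma P(u)+O(h^{p+2}).$$

Insert these in (2.2), changing $u$ to $-u$ in $M(\tilde c)$ and using $g(x\pm hu)=g(x)+O(h)$. Since $K$ is symmetric and $M(c)=0$,

$$M(\tilde c)=M(\tilde c)-\sigma JM(c)=g(x)J\int K(u)z(u)\big[\phi\{\sigma P(u)\}-\sigma\phi\{P(u)\}\big]du+O(h^{p+2}).$$

If $p$ is odd, then $\sigma=1$ and the integrand vanishes. If $p$ is even, the term in square brackets is $\phi(-P)+\phi(P)$. This is $o(h^{p+1})$ because $\phi$ is differentiable at zero, and it is $O(h^{p+2})$ under (vi). ∎

The result of Welsh (1996) for the running interquantile range follows by subtraction.

**Corollary 3.1.** *Let $0<\alpha<1/2$ and let the hypotheses of Theorem 3.1 hold at both levels $\alpha$ and $1-\alpha$. Write $f_1$ and $f_2$ for the values of $f$ at the two quantiles. As an estimator of $s^{(r)}(x)\{F^{-1}(1-\alpha)-F^{-1}(\alpha)\}/r!$, the difference $\hat\beta_{r+1}(1-\alpha)-\hat\beta_{r+1}(\alpha)$ obeys the bias bounds* (b) *and* (c), *with* (vi) *imposed at both levels where it is used. It is asymptotically normal as in* (a), *with $\alpha(1-\alpha)/f(\xi)^2$ in* (3.2) *replaced by*

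$$\alpha(1-\alpha)(f_1^{-2}+f_2^{-2})-2\alpha^2f_1^{-1}f_2^{-1}.$$

**Proof.** Subtract the two representations (3.1) and apply Lindeberg's theorem as before. The indicators $I\{e_i\le F^{-1}(\alpha)\}$ and $I\{e_i\le F^{-1}(1-\alpha)\}$ have covariance $\alpha^2$. ∎

### 3.2. Remarks

**Remark 1.** Beyond calculus, the proof uses only the contraction principle, the inequalities of Markov and Chebyshev, and the central limit theorem. Lemma 3.1 replaces all three auxiliary results in the original proof. In comparison with the convexity method, (3.4) replaces the quadratic expansion of $L$, which is its integrated form, and Lemma 3.1 replaces both Lemma 1 and Lemma 2 of Hjort and Pollard (1993). The reflection in part (c) removes the need for a second order bias expansion and for any knowledge of the entries of $N_p^{-1}$. Like the original theorem, our result gives no rate for the remainder in (3.1).

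**Remark 2.** The leading bias term is easily recovered. Taking $b=a$ in (3.3) and using $\phi(v)=f(\xi)v+o(v)$ gives

$$B_r=h^{p-r+1}\Big\{\frac{Q^{(p+1)}(x)}{(p+1)!}\,k_{r+1}^TN_p^{-1}\int u^{p+1}z(u)K(u)\,du+o(1)\Big\}.$$

**Remark 3.** Welsh (1996) centres the estimator at the random vector $H^{-1}\bar c$, where $\bar c$ is a zero of $\bar S(b)=E\{S(b)\mid X_1,\ldots,X_n\}$. Any such zero satisfies

$$\bar c-c=O_p(h^{p+1}/\nu),$$

so the two centres differ by a vanishing fraction of the standard deviation.

To see this, note that $(\bar c-b)^T\bar S(b)\le0$ for all $b$, because $\phi$ is nondecreasing. Put $\eta=h^{p+1}/\nu$. Since $d_c=O(h^{p+1})$, the vector $\bar S(c)/\eta$ has mean zero and bounded variance. For fixed $t$, $\{\bar S(c+\eta t)-\bar S(c)\}/\eta$ has mean $Dt+o(1)$ and variance $O(\nu^{-2})$. Lemma 3.1 now applies with $\hat t_n=(\bar c-c)/\eta$, $\tau_n=-D^{-1}\bar S(c)/\eta$ and $G_n(t)=D^{-1}\bar S(c+\eta t)/\eta$.

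Thus (a) is unchanged by the random centring, and the bias acquires a design fluctuation of $O_p(h^{p-r+1}/\nu)$. This is always $o_p(h^{p-r+1})$. It is $o_p(h^{p-r+2})$ when $nh^3\to\infty$, as the original bandwidth condition ensures for $r\ge1$.

**Remark 4.** The sign of $K$ was used in the proof only to apply Lemma 3.1. The representation (3.1) implies $\hat b\to b^*$ in probability, and for signed kernels this necessary condition is also sufficient. We record the argument for completeness; nothing above depends on it.

**Proposition 3.1.** *Let the hypotheses of Theorem 3.1 hold, except that $K$ may take negative values, and let $F$ be continuous. Suppose that $\hat b$ is a local minimiser of $L$ with probability tending to one, and that $\hat b\to b^*$ in probability. Then* (a), (b) *and* (c) *hold.*

**Proof.** Only (3.1) needs a new argument. Put $\hat t=\nu(\hat b-c)=o_p(\nu)$, $w(t)=1+|t|$ and $Z(t)=\nu\{S(c+t/\nu)-S(c)\}$. Fix $0<\epsilon<1/2$. Cover $R^{p+1}$ by balls $\{t':|t'-t|\le\epsilon w(t)\}$, $t\in\Lambda$, with a bounded number of centres in each shell $2^j\le w<2^{j+1}$. Then $\sum_\Lambda1/w(t)<\infty$. On the ball with centre $t$,

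$$|Z(t')-Z(t)|\le V(t):=\nu^{-1}\sum_{i=1}^n|K_iz_i|\,I\{|Y_i-z_i^T(c+t/\nu)|\le\epsilon w(t)|z_i|/\nu\}.$$

By (3.3) and the boundedness of $f$ near $\xi$, there is $\delta>0$ such that, for large $n$ and $w(t)\le\delta\nu$,

$$|EZ(t)-Dt|\le\epsilon w(t),\qquad EV(t)\le C\epsilon w(t),\qquad E|Z(t)-EZ(t)|^2+\mathrm{Var}\,V(t)\le Cw(t)/\nu,$$

where $C$ does not depend on $\epsilon$. By Chebyshev's inequality, $Z(t)$ and $V(t)$ are within $\epsilon w(t)$ of their means at all such centres, except on an event of probability at most $C\epsilon^{-2}\nu^{-1}\sum_\Lambda1/w(t)\to0$. A ball containing $\hat t$ has a centre with $w(t)\le2w(\hat t)=o_p(\nu)$. Since $\epsilon$ is arbitrary, $Z(\hat t)=D\hat t+o_p\{w(\hat t)\}$.

Almost surely, no polynomial of degree at most $p$ passes through $p+2$ observations. The one-sided derivatives of $L$ at a local minimiser are nonnegative, so $S(\hat b)=O_p(\nu^{-2})$. Together with (3.4) at $t=0$, this gives $Z(\hat t)=W_n+o_p(1)$. Hence $D\hat t=W_n+o_p(1+|\hat t|)$, which yields first $\hat t=O_p(1)$ and then (3.1). ∎

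## 4. Examples

The two examples below satisfy the conditions printed in Welsh (1996). They show that neither of our qualifications can simply be omitted.

• **A signed kernel**

Take any model satisfying those conditions, with $p=1$ and $\alpha=1/2$. Let $K$ equal $5/2$ on $|u|\le1$, $-3$ on $1<|u|\le2$, $1$ on $2<|u|\le3$ and zero elsewhere. Then $\int K=1$ and $N_1=\mathrm{diag}(1,1/3)$ is positive definite, but $\int|u|K(u)\,du=-3/2$. Consequently,

$$\lim_{\lambda\to\infty}\frac{L(\lambda k_2)}{\lambda}=\frac1{2nh}\sum_{i=1}^nK_i|U_i|=-\frac34\,g(x)+o_p(1).$$

With probability tending to one, the criterion is unbounded below and has no minimiser.

• **A continuous but rough error density**

Let $p$ be even, $x=0$, $\alpha=1/2$, $m(v)=v^{p+1}$ and $s\equiv1$. Let both $g$ and $K$ be the uniform density on $[-1,1]$. Fix $0<\kappa<1/(p+1)$ and choose a positive continuous density $f$ for which

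$$F(v)=\tfrac12+v+|v|^{1+\kappa}\qquad\text{near }v=0.$$

Then $\xi=0$ and $a=0$.

Let $\ell$ be the monic Legendre polynomial of degree $p+1$, which is odd. Define $b$ by $z(u)^Tb=h^{p+1}\{u^{p+1}-\ell(u)\}$. Then $d_b=-h^{p+1}\ell$, and $b_{r+1}=0$ for every even $r$. Put $\theta=(p+1)(1+\kappa)$, so that $\theta<p+2$. Since $\ell$ is orthogonal to the components of $z$,

$$M(b)=\frac{h^\theta}4\int_{-1}^1z(u)|\ell(u)|^{1+\kappa}du,\qquad D=\frac14\int_{-1}^1z(u)z(u)^Tdu .$$

By (3.3), $c=b-h^\theta\{\zeta+o(1)\}$, where $z(u)^T\zeta$ is the $L^2[-1,1]$ projection of $|\ell|^{1+\kappa}$ onto the polynomials of degree at most $p$. This projection is even and has positive integral, so $\zeta_{r+1}\ne0$ for some even $r$. For that $r$, $p-r$ is even and yet

$$B_r\sim-\zeta_{r+1}h^{\theta-r},$$

which is not $O(h^{p-r+2})$. When $p=0$, for instance, $B_0\sim-h^{1+\kappa}/(2+\kappa)$.

No other choice of centre removes this effect. With $h=n^{-1/(2p+5)}$, part (a) gives $\hat\beta_{r+1}-\gamma_{r+1}=O_p(h^{p-r+2})$. The estimation error itself therefore has exact order $h^{\theta-r}$, whereas the printed bias and variance would make it $O_p(h^{p-r+2})$.
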